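# Undecidability of Second-Order Conditions for Differential Inclusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an autonomous linear-quadratic problem with rational data, controls in a cube, a free right endpoint, and an integer parameter in the terminal cost. No algorithm that always halts can separate the parameters satisfying the second-order sufficient condition from those violating the second-order necessary condition. The running cost is convex in the control and satisfies the strengthened Legendre condition on the critical cone. The two parameter sets can be any two disjoint recursively enumerable sets, whereas each is finite or cofinite when the Legendre form is positive definite on the whole control space. For control-affine problems of unrestricted dimension, we also prove that strong local optimality of an interior singular control is undecidable, even when the accessory integrand is positive definite in the state.

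**Key Words.** Optimal control, Differential inclusion, Accessory problem, Reachable set, Undecidability.

**AMS Classification.** 49K15, 49K21, 49N10, 03D35.

## 1. Introduction

We are concerned with the problem

$$(P_D)\qquad \text{minimize } g(x(1))\quad\text{over arcs with } x'(t)\in F(x(t)),\quad x(0)=0 .$$

Zheng [18] treats such a problem as the minimization of $g$ over the reachable set $\mathcal R(1)$. He estimates the first- and second-order derivative sets of $\mathcal R(1)$ from inside. For a control system this yields the accessory problem: a quadratic functional must be nonnegative on a cone of variations. Two questions stand between this result and a test for optimality. How can one tell whether the functional is nonnegative? How can one find the part of the derivative sets that the accessory problem misses?

For regular problems without control constraints, Jacobi's theory answers the first question. Conjugate point conditions with control constraints are given in [9] and [17]. Necessary and sufficient conditions with no gap between them are developed in [10], and in [7] for singular extremals. See [1] and [2] for extremals with a piecewise structure. In finite dimensions, testing a quadratic form on an orthant is NP-hard [12], but decidable [16].

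We show that neither question has an algorithmic answer in general. Theorem 2 concerns the first, for linear-quadratic problems with controls in a cube and no state or terminal constraints. Under hypotheses (H1)–(H3) below, it determines exactly which sets of integer parameters the two second-order conditions can define. Theorem 3 shows that the phenomenon disappears when the Legendre form is positive definite on the whole control space. Theorem 4 concerns the second question, for singular controls interior to a simplex, with the dimension allowed to vary. Consequences for optimality tests are collected in Section 8.

The closest earlier undecidability results known to us concern discontinuous or hybrid dynamics; see [5], and [6] for decision problems about linear reachability. The simulation of machines by piecewise constant velocities is due to Asarin, Maler, and Pnueli [4]. Running infinitely many steps in finite time on shrinking scales appears in [3]. We use both ideas, together with the standard device of expressing complementarity by a quadratic penalty. Our systems are smooth, so a trajectory can disobey the machine at a small cost. The main work is to show that disobedience never pays, with a constant independent of the running time.

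## 2. Background Material

As in [18], the derivative cone $D_C(c)$ of a set $C$ consists of the vectors $\xi$ with $\operatorname{dist}(c+h\xi,C)=o(h)$ as $h\downarrow0$. The second-order derivative set $D^2_C(c,\xi)$ consists of the vectors $\omega$ with $\operatorname{dist}(c+h\xi+h^2\omega,C)=o(h^2)$. A *local solution* of $(P_D)$ is optimal among uniformly close trajectories. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2[0,1]$.

A set of positive integers is *recursively enumerable* (r.e.) if an algorithm lists it. Two disjoint sets are *recursively inseparable* if no decidable set contains one and misses the other.

A *counter machine* has nonnegative integer counters $c=(c_1,\dots,c_d)$ and a finite set $V$ of labels. Three distinct labels are singled out: the initial label $q_0$ and the terminal labels $q_+$ (accept) and $q_-$ (reject). Each nonterminal label carries one of these instructions:

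- go to $q'$;
- increase $c_i$ by one and go to $q'$;
- if $c_i=0$ go to $q'$, and otherwise decrease $c_i$ by one and go to $q''$.

On input $k$ the machine starts at $q_0$ with $c=(k,0,\dots,0)$. The following facts are classical [11], [13].

**Theorem 1.** (a) *For disjoint r.e. sets $\mathcal A,\mathcal B$, some counter machine accepts the inputs in $\mathcal A$, rejects those in $\mathcal B$, and runs forever on the others.*

(b) *Recursively inseparable r.e. sets exist.*

(c) *No algorithm decides whether a given machine accepts when started with zero counters.*

We also use two facts about the real field. Nonnegativity of a rational quadratic form on an orthant is decidable [16]. A set is *globally subanalytic* if it is defined by a first-order formula built from polynomial inequalities and analytic functions restricted to compact boxes. Such a subset of $\mathbb R$ is a finite union of points and intervals [8].

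## 3. Hypotheses

Let $L(x,u)=\langle Qx,x\rangle+2\langle Wx,u\rangle+\langle Ru,u\rangle$ on $\mathbb R^n\times\mathbb R^m$, with $n\ge2$ and $Q,R,S$ symmetric. We study the control $\bar u=0$ in the problem

$$(P_Q)\qquad \begin{aligned}&\text{minimize }\ \Omega(u)=\int_0^1L(x,u)\,dt+\langle Sx(1),x(1)\rangle\\ &\text{subject to }\ x'=Ax+Bu,\quad x(0)=0,\quad u(t)\in[0,1]^m .\end{aligned}$$

Our hypotheses are these:

**(H1)** All the matrices are rational, and $A$ is nilpotent.

**(H2)** $R$ is positive semidefinite.

**(H3)** For some rational $\alpha>0$, we have $\langle Ru,u\rangle\ge\alpha|u|^2$ whenever $u\ge0$.

The second-order necessary and sufficient conditions are

**(NC)** $\Omega(u)\ge0$ for all $u\ge 0$ in $L^2$;

**(SC)** for some $\beta>0$, $\Omega(u)\ge\beta\|u\|^2$ for all $u\ge 0$ in $L^2$.

If (NC) holds, $\bar u$ is globally optimal. If it fails, truncation and scaling show that $\bar u$ is not even a weak local minimizer. For a positive integer $k$ we alter the terminal cost by putting

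$$\Omega_k(u)=\Omega(u)+\big(x_1(1)-kx_2(1)\big)^2 .$$

**Remark.** To write $(P_Q)$ as $(P_D)$, take a constant $L_*$ exceeding $L$ on a neighborhood of all admissible pairs. Add a state $z$ and a control $w\in[0,1]$, with $z'=(1-w)L(x,u)+wL_*$, and put $g=z+\langle Sx,x\rangle$. By (H2) the velocity sets are convex and compact there. The right endpoint is free, so the constraint qualification of [18] holds. The accessory inequality of [18, Theorem 10] is exactly (NC). The parameter $k$ changes $g$ but not the reachable set.

## 4. Flows on the Graph of a Machine

Regard the labels of a machine as vertices and its possible transitions as directed edges. By inserting two "go to" labels after each transition, we may assume that there are no loops and that at most one edge joins any two vertices. A run passes through labels $q_0,q_1,\dots$ along edges $e_0,e_1,\dots$, with counters $c^0,c^1,\dots$.

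Write vectors of $\mathbb R^{d+1}$ as $X=(X_0,\dots,X_d)$. Let the matrix $E_i$ add $X_0$ to $X_i$, and let $Z_i$ replace $X_i$ by zero. Attach two matrices to each edge:

| Operation on $e$ | $P_e$ | $M_e$ |
|---|---|---|
| go to | $I$ | $I$ |
| increase $c_i$ | $I$ | $E_i$ |
| find $c_i=0$ | $Z_i$ | $I$ |
| decrease $c_i$ | $E_i$ | $E_i^{-1}$ |

Each $M_e$ is invertible, has norm at most $2$, and preserves $X_0$. Put $\Gamma_e=P_e\mathbb R^{d+1}_+$. Along a run,

$$(1,c^j)\in\Gamma_{e_j},\qquad M_{e_j}(1,c^j)=(1,c^{j+1}).$$

Say that $X$ *agrees with* $c$ if $X_0>0$, if $X_i\ge\frac34X_0$ whenever $c_i\ge1$, and if $X_i\le\frac14X_0$ whenever $c_i=0$. In that case

$$\operatorname{dist}(X,\Gamma_e)\ge X_0/2 \tag{1}$$

for the branch $e$ of a test that is not taken with counters $c$. Indeed, $\Gamma_e$ lies in $\{X_i=0\}$ when $c_i\ge1$, and in $\{X_i\ge X_0\}$ when $c_i=0$.

Fix $\theta>0$ and consider vectors $Y=(Y_q)_{q\in V}$ with $Y_q\in\mathbb R^{d+1}$. For an edge $e$ from $q$ to $q'$, let $T_e\xi$ equal $-P_e\xi$ at $q$, $\theta M_eP_e\xi$ at $q'$, and zero elsewhere.

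**Definition.** Let $\delta>0$. An arc $Y$ is a *$\delta$-flow* if

$$Y'=\sum_eT_e\xi_e+\omega,\qquad \xi_e\ge0,\qquad \int|\omega|\,dt\le\delta,$$

where the $\xi_e$ are integrable and, for almost every $t$ with $\xi_e(t)\ne0$, we have $|Y_q(t)|\le\delta$ at every $q$ that is not an end of $e$. A vector $Y$ is *concentrated at $q$* if $|Y_{q'}|\le2\delta$ for all $q'\neq q$.

**Lemma 1.** *There is a constant $K\ge2$, depending only on the machine and $\theta$, with the following property. Let $Y$ be a $\delta$-flow on $[t_0,t_1]$, with $Y(t_0)$ concentrated at $q$, $|Y_q|>\delta$ on $[t_0,t_1)$, and $|Y_q(t_1)|\le\delta$. Suppose $X=Y_q(t_0)$ agrees with $c$ and $X_0>K\delta$.*

*Then $q$ is not terminal. If the machine leaves $(q,c)$ by the edge $e$ to $q'$, then $Y(t_1)$ is concentrated at $q'$ and*

$$|Y_{q'}(t_1)-\theta M_eX|\le K\delta .$$

**Proof.** Only edges with an end at $q$ can carry flux. Some edge does, since otherwise $Y_q$ would change by at most $\delta$. Choose $e$ for which $t_*=\operatorname{ess\,sup}\{t:\xi_e(t)\ne0\}$ is largest, and call its other end $q'$.

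By continuity, $|Y_{q''}(t_*)|\le\delta$ for $q''\ne q,q'$. Only $\omega$ acts after $t_*$, so $Y(t_1)$ is concentrated at $q'$.

Put $\Xi_f=P_f\int_{t_0}^{t_1}\xi_f\,dt\in\Gamma_f$. Let $f\ne e$ be an edge at $q$, with other end $q''$. No edge other than $f$ carries flux at $q''$, and $|Y_{q''}|\le2\delta$ at both $t_0$ and $t_1$. Hence $\Xi_f=O(\delta)$.

If $e$ entered $q$, the balance at $q$ would give $X=-\theta M_e\Xi_e+O(\delta)$. Then $X_0\le O(\delta)$, which is impossible for large $K$. So $e$ leaves $q$, and $X=\Xi_e+O(\delta)$. For large $K$, (1) shows that $e$ is the edge taken by the machine. Finally,

$$Y_{q'}(t_1)=\theta M_e\Xi_e+O(\delta)=\theta M_eX+O(\delta).\qquad\square$$

The implied constants involve only $\theta$ and the number of edges. Thus $K$ is computable when $\theta$ is rational.

## 5. Second-Order Conditions for $(P_Q)$

**Theorem 2.** *Let $\mathcal A$ and $\mathcal B$ be sets of positive integers. There is a problem $(P_Q)$ satisfying* (H1)–(H3) *with*

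$$\mathcal A=\{k:\Omega_k\text{ violates (NC)}\},\qquad \mathcal B=\{k:\Omega_k\text{ satisfies (SC)}\}$$

*if and only if $\mathcal A$ and $\mathcal B$ are disjoint and recursively enumerable.*

**Proof.** Steps 1–4 construct the problem from the machine in Theorem 1(a), with $\theta=1/8$. In these steps $C$ denotes constants independent of $k$. Put

$$\bar X^j=k^{-1}8^{-j}(1,c^j).$$

Then $\bar X^0=(1/k,1,0,\dots,0)$, $\bar X^{j+1}=\theta M_{e_j}\bar X^j$, and $|\bar X^j|\le2\cdot4^{-j}$.

*Step 1. The data.* The state consists of scalars $x_1,x_2,r,\gamma$, a vector $\xi_e\in\mathbb R^{d+1}$ for each edge, and $y=(y_q)_{q\in V}$. Let $\eta$ range over $r$ and all coordinates $\xi_{e,i}$. The dynamics are

$$x_1'=u_1,\quad x_2'=u_2,\quad \eta'=w_\eta-\tilde w_\eta,\quad y'=\sum_eT_e\xi_e,\quad \gamma'=r,$$

with controls $u_1,u_2,w_\eta,\tilde w_\eta$. The matrix $A$ is nilpotent.

Write $a=y_{q_+,0}$. Let $\iota(s_1,s_2)$ equal $(s_2,s_1,0,\dots,0)$ at $q_0$ and zero elsewhere, and put $\hat Y=y+\iota(u_1,u_2)$. Consider the following pairs $(\ell,\tilde\ell)$ of linear forms in the state and control:

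- $(\xi_{e,i},\hat Y_{q,l})$, for all $e,i,l$ and all $q$ that are not ends of $e$;
- $(r,\ r+u_1-x_1-a)$.

Each pair gets two further controls $v,\tilde v$, which do not enter the dynamics. Define

$$L=\mu(u_1^2+u_2^2)+\sum_\eta(w_\eta+\tilde w_\eta-128u_1)^2+\sum_{\text{pairs}}\big[v\tilde v+(\ell-v)^2+(\tilde\ell-\tilde v)^2\big].$$

For arbitrary real arguments, each bracket is at least $\frac14(v^2+\tilde v^2)-3(\ell^2+\tilde\ell^2)$. At the zero state, $\ell$ and $\tilde\ell$ depend only on $u_1,u_2$. So for a large integer $\mu$ and all $u\in\mathbb R^m$,

$$4L(0,u)\ge u_1^2+u_2^2+\sum_\eta(w_\eta+\tilde w_\eta)^2+\sum_{\text{pairs}}(v^2+\tilde v^2).$$

This gives (H2) and (H3). Set

$$\Pi_k(u)=\int_0^1L\,dt+\Big[-\mu(x_1^2+x_2^2)+\sum_{q\ne q_+}\big|(y+\iota(x_1,x_2))_q\big|^2+(x_1-kx_2)^2\Big]_{t=1}.$$

Since $\|u_i\|^2-x_i(1)^2=\|u_i-x_i(1)\|^2$, this is a sum of nonnegative terms when $u\ge0$. We take

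$$\Omega_k=\Pi_k-\rho\,\gamma(1)^2,$$

where the rational number $\rho>0$, independent of $k$, is fixed in Step 4.

*Step 2. Exact runs.* Suppose $k\notin\mathcal B$. Take $u_1=1$ and $u_2=1/k$. Divide $[0,\frac12)$ into consecutive intervals $I_j$ of length $2^{-j-2}$, $j\ge0$. Let $\phi_j$ be the symmetric tent function on $I_j$ with integral one. Its slopes are $\pm64\cdot4^j$.

For each step of the run write $\bar X^j=P_{e_j}\Xi^j$ with $0\le\Xi^j\le\bar X^j$. On $I_j$ put $\xi_{e_j}=\phi_j\Xi^j$, and let the fluxes vanish otherwise. Their coordinates have Lipschitz constant at most $128$. During $I_j$, the vector $\hat Y$ moves along the segment from $\bar X^j$ placed at $q_j$ to $\bar X^{j+1}$ placed at $q_{j+1}$. On $[\frac12,1]$ it is constant and vanishes off $q_+$.

Put $r=(a-1+t)^+$. Since $a\le\frac18$, this function vanishes on $[0,\frac12]$ and is $1$-Lipschitz. In every pair, $\ell$ and $\tilde\ell$ are now nonnegative with product zero. Take

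$$v=\ell,\quad \tilde v=\tilde\ell,\quad w_\eta=\tfrac12(128+\eta'),\quad\tilde w_\eta=\tfrac12(128-\eta').$$

We obtain a bounded control $u\ge0$ with

$$u\neq0,\qquad \Pi_k(u)=0,\qquad\gamma(1)=a(1)^2/2. \tag{2}$$

Hence (SC) fails. If $k\in\mathcal A$, then $a(1)>0$ and (NC) fails too.

*Step 3. Arbitrary controls.* Let $u\ge0$ and $D=\Pi_k(u)^{1/2}$. Then

$$\|u_1-x_1(1)\|\le D,\qquad \|u_2-x_1(1)/k\|\le2D .$$

The first sum in $L$ now bounds the nonnegative controls $w_\eta,\tilde w_\eta$, and hence all the states. The second sum then bounds $v,\tilde v$. Thus

$$\|u\|\le C(x_1(1)+D). \tag{3}$$

We shall prove

$$|\gamma(1)|\le C_*D\quad(k\notin\mathcal A),\qquad\qquad\|u\|\le C_kD\quad(k\in\mathcal B), \tag{4}$$

where the integer $C_*$ does not depend on $k$. Both estimates follow from (3) when $x_1(1)\le D$. By homogeneity we may therefore assume $x_1(1)=1$ and $D<1$.

Put $Y=y+\iota(1,1/k)$. Then $\|\hat Y-Y\|\le CD$ and $\|u_1-x_1-(1-t)\|\le CD$. For $v,\tilde v\ge0$ we have

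$$\min(\ell,\tilde\ell)^2\le2\big[v\tilde v+(\ell-v)^2+(\tilde\ell-\tilde v)^2\big].$$

Consequently, for $q$ not an end of $e$,

$$\|\min(\xi_{e,i},Y_{q,l})\|\le CD,\qquad \|r-(a-1+t)^+\|\le CD. \tag{5}$$

By (3), the minima in (5) have derivatives bounded in $L^2$. The inequality $\|f\|_\infty^2\le\|f\|^2+2\|f\|\,\|f'\|$ therefore bounds them uniformly by some $\delta_0=C\sqrt D$.

Keep each $\xi_{e,i}$ where it exceeds $\delta_0$, and absorb the remainder, which is at most $\delta_0$ in absolute value, into $\omega$. Together with the terminal term of $\Pi_k$, this gives a constant $C_1$ such that, for every $\delta>C_1\sqrt D$,

$$Y\text{ is a }\delta\text{-flow on }[0,1],\qquad |Y_q(1)|\le\delta\quad(q\ne q_+). \tag{6}$$

*Step 4. Following the run.* Suppose $k\notin\mathcal A$. Let $J$ be the least $j\ge0$ with $k^{-1}8^{-j}\le20K\delta$. We claim that the run has at least $J$ steps, and that there are times $0=t_0<\dots<t_J\le1$ such that $Y(t_j)$ is concentrated at $q_j$ and

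$$|Y_{q_j}(t_j)-\bar X^j|\le2K\delta. \tag{7}$$

This holds for $j=0$. If it holds for some $j<J$, the error in (7) is less than $\bar X^j_0/10$. So $Y_{q_j}(t_j)$ agrees with $c^j$, and its zeroth coordinate exceeds $K\delta$. Since $q_j\ne q_+$, (6) provides a first time $t_{j+1}>t_j$ at which $|Y_{q_j}|\le\delta$. Lemma 1 shows that the run continues and that the next error is at most $\frac14\cdot2K\delta+K\delta$. This proves the claim.

If $k\in\mathcal B$ and the run has $J_k$ steps, then $J\le J_k$. Hence $20K\delta\ge k^{-1}8^{-J_k}$, which bounds $D$ from below. With (3), this gives the second estimate in (4).

For the first estimate, (7) and the choice of $J$ give $\sum_qY_{q,0}(t_J)\le C\delta$. Since $\theta<1$, nonnegative fluxes cannot increase this sum. By (6), it follows that $a(1)\le C\delta$. No edge leaves $q_+$, so $a(t)\le a(1)+\delta$ for all $t$. Thus $a\le C\sqrt D$ on $[0,1]$, and (5) yields

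$$|\gamma(1)|\le\int_0^1(C\sqrt D-1+t)^+dt+CD\le C_*D .$$

Now take $\rho=1/(2C_*^2)$. By (4), $\Omega_k\ge\frac12\Pi_k\ge0$ for $k\notin\mathcal A$, and (SC) holds for $k\in\mathcal B$. With Step 2, this completes the construction.

*Step 5. The converse.* Assume (H1)–(H3). The two sets are plainly disjoint. By (H1), the restriction of $\Omega_k$ to step functions on $N$ equal intervals is a computable rational quadratic form. By density, (NC) fails exactly when one of these forms takes a negative value on the orthant. So $\mathcal A$ is r.e.

Write $\Omega_k=\mathcal E+\mathcal K$, where $\mathcal E(u)=\int\langle Ru,u\rangle\,dt$. Let $u_N$ be obtained by averaging $u$ on each interval. The primitive of $u-u_N$ vanishes at $0$ and $1$ and is bounded by $N^{-1/2}\|u\|$. Integration by parts, in the state equation and in the mixed term of $L$, gives

$$|\mathcal K(u)-\mathcal K(u_N)|\le C_2k^2N^{-1/2}\|u\|^2$$

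for a fixed integer $C_2$. Also $\mathcal E(u)\ge\mathcal E(u_N)$ by (H2).

Suppose $0<\varepsilon<1$ and $\Omega_k-\varepsilon\mathcal E\ge0$ on nonnegative step functions with $N$ intervals. Then

$$\Omega_k(u)\ge(\varepsilon\alpha-C_2k^2N^{-1/2})\|u\|^2\qquad(u\ge0).$$

Conversely, (SC) implies $\Omega_k-\varepsilon\mathcal E\ge0$ on the whole cone for small $\varepsilon$. So (SC) holds exactly when this finite test succeeds for some rational $\varepsilon$ and some $N$ with $\varepsilon\alpha>C_2k^2N^{-1/2}$. Thus $\mathcal B$ is r.e. $\square$

## 6. Positive Definite Legendre Forms

Hypotheses (H2) and (H3) cannot be strengthened to positive definiteness of $R$ in Theorem 2. The reason is a bound on the number of switchings. Finiteness results of this kind are due to Shen and Pang [15], and uniform bounds to Shen [14]. We include a proof of the version we need.

**Lemma 2.** *Consider the system*

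$$w'=A_1w+B_1u,\qquad s=W_1w+R_1u,\qquad\min(u_i,s_i)=0\quad(1\le i\le m),$$

*where $w\in\mathbb R^\nu$, all matrices have norm at most $\Lambda$, and $R_1$ is symmetric with $R_1\ge\Lambda^{-1}I$. For every solution, an interval of length at most one splits into at most $N(\nu,m,\Lambda)$ pieces on each of which, for each $i$, either $u_i\equiv0$ or $s_i\equiv0$.*

**Proof.** Put $z=W_1w$. The vector $u$ minimizes $\frac12\langle R_1u,u\rangle+\langle z,u\rangle$ on the orthant. Hence $h=u-s$ is a Lipschitz, positively homogeneous function of $z$, with $|z|\le C|h|$ and $|u|\le C|z|$. Write $u=G(t)z$ with $G$ bounded and measurable.

By the Cayley–Hamilton theorem, $\mathbf z=(W_1A_1^jw)_{0\le j<\nu}$ solves $\mathbf z'=H(t)\mathbf z$. Here $H$ is bounded, with identity blocks on the block superdiagonal and zeros above it.

Fix a small $\varepsilon>0$. After a bounded number of subdivisions, the fundamental matrix on each piece is as close to $I$ as we wish. Factor it as $\mathcal L\mathcal U$, with $\mathcal L$ block lower triangular and $\mathcal U$ block upper triangular with identity diagonal. In the identity

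$$\mathcal U'\mathcal U^{-1}=\mathcal L^{-1}H\mathcal L-\mathcal L^{-1}\mathcal L',$$

the left side is strictly block upper triangular and the right side vanishes above the superdiagonal. Therefore $\zeta=\mathcal L^{-1}\mathbf z$ satisfies

$$z=\mathcal L_{00}\zeta_0,\qquad\zeta_j'=\mathcal L_{jj}^{-1}\mathcal L_{j+1,j+1}\zeta_{j+1},\qquad\zeta_{\nu-1}'=0, \tag{8}$$

with coefficient matrices within $\varepsilon$ of $I$.

Call a function $f$ *$\varepsilon$-straight* if $|f-\langle f,b\rangle b|\le\varepsilon\langle f,b\rangle$ for a fixed unit vector $b$. Suppose $f'$ has this property. Then $\phi=\langle f,b\rangle$ is monotone. Let $t_*$ minimize $|\phi|$, and let $f_*$ be the component of $f(t_*)$ orthogonal to $b$. We have $|f-f_*-\phi b|\le\varepsilon|\phi|$. The vector $f_*+\phi b$ has norm at least $|\phi|$ and turns monotonically through an angle at most $\pi$. So $f$ is $C\varepsilon$-straight on each of $O(1/\varepsilon)$ pieces.

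Apply this repeatedly to (8), starting from the constant $\zeta_{\nu-1}$. We find that $z$ is $C^\nu\varepsilon$-straight on boundedly many pieces. For small $\varepsilon$, the properties of $h$ imply that on each piece some $h_i$ is everywhere nonpositive or everywhere nonnegative. There $u_i\equiv0$ or $s_i\equiv0$.

Eliminating $u_i$ leaves a system of the same kind with $m-1$ controls, in which $R_1$ is replaced by a principal submatrix or a Schur complement. The new bounds depend only on $\Lambda$. Induction on $m$ finishes the proof. $\square$

**Theorem 3.** *Fix real $A,B,L$ with $R$ positive definite. The set of matrices $S$ satisfying* (NC) *is globally subanalytic, and so is the set satisfying* (SC). *In particular, the two parameter sets in Theorem 2 are then finite or cofinite.*

**Proof.** For $0<\tau\le1$, consider the Jacobi system

$$\begin{gathered}x'=Ax+Bu,\qquad -p'=A^Tp+Qx+W^Tu,\qquad x(0)=0,\qquad p(1)=Sx(1),\\ s=\tau(Ru+Wx+B^Tp)+(1-\tau)u,\qquad\min(u_i,s_i)=0 .\end{gathered} \tag{9}$$

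It expresses stationarity of $\Omega^\tau=\tau\Omega+(1-\tau)\|\cdot\|^2$ on the cone $u\ge0$. Every solution satisfies $\Omega^\tau(u)=\int\langle s,u\rangle\,dt=0$. Since $u$ is a Lipschitz function of $(x,p)$, a solution has $u\ne0$ exactly when $p(0)\ne0$.

Let $\lambda=\inf\{\Omega(u):u\ge0,\ \|u\|=1\}$. Suppose $\lambda\le0$, and put $\tau=1/(1-\lambda)$. The form $\Omega^\tau$ is nonnegative on the cone, and it is the sum of a coercive form and a compact one. A minimizing sequence therefore has a nonzero weak limit point $u$ with $\Omega^\tau(u)=0$. This $u$ solves (9).

Hence (NC) fails exactly when (9) has a solution with $p(0)\neq0$ and $\tau<1$. Likewise (SC) fails exactly when there is one with $\tau\le1$.

By Lemma 2, solutions consist of a bounded number of linear arcs, uniformly in $\tau$ and $S$. On each arc the system matrix is one of finitely many functions of $\tau$ analytic on $[0,1]$. The existence of a solution with $p(0)\neq 0$ is thus a first-order statement about $S$, $\tau$, $p(0)$, the switching times, and exponentials of bounded matrices. The last assertion follows by regarding $k$ as a real variable. $\square$

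## 7. Singular Controls in the Interior

We turn to the second question of the introduction. Let $\Delta=\{u\in\mathbb R^m_+:\sum u_i=1\}$. Given rational vectors $v_i\in\mathbb R^n$ and rational quadratic forms $Q_i$, consider

$$(P_S)\qquad\begin{aligned}&\text{minimize }\ z(1)+|Y(1)|^2\\&\text{subject to }\ Y'=\sum u_iv_i,\quad z'=\sum u_iQ_i(Y),\quad u(t)\in\Delta,\quad (Y,z)(0)=0 .\end{aligned}$$

We assume the following:

**(H4)** The $v_i$ span $\mathbb R^n$. Some $\bar u\in\Delta$ with positive rational coordinates satisfies $\sum\bar u_iv_i=0$, and $\bar Q=\sum\bar u_iQ_i$ is positive definite.

The control $\bar u$ generates the zero arc and is a weak local minimizer. Its accessory functional is $\int\bar Q(Y)\,dt+|Y(1)|^2$, so the accessory problem presents no difficulty.

Call any solution of $Y'=\sum u_iv_i$, $u\in\Delta$, on a compact interval a *path*. Consider the condition

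$$\int\sum u_iQ_i(Y)\,dt\ge0\quad\text{for every closed path}. \tag{10}$$

Inequalities over closed curves of this kind serve as Legendre conditions in Dmitruk's theory of singular extremals [7].

**Theorem 4.** *From a counter machine one can compute a problem $(P_S)$ satisfying* (H4) *for which the following are equivalent:*

(a) *the machine, started with zero counters, does not accept;*

(b) *condition* (10) *holds;*

(c) *the zero arc is a local solution;*

(d) $(0,-1)\notin D^2_{\mathcal R(1)}(0,0)$.

*Thus each of* (b)–(d) *is undecidable when the dimensions are part of the input.*

**Proof.** *Step 1. The data.* Give the machine a new initial label $q_0$, whose only edge $e_0$ is a "go to" leading to the old initial label $q_1$. Use the notation of Section 4 with $\theta=2$. Put

$$s=Y_{q_0,0},\qquad s_1=Y_{q_1,0},\qquad\sigma=s+s_1/2 .$$

Let $b$ be the unit vector of the coordinate $s$, and let $\mathbf e_0,\dots,\mathbf e_d$ be the standard basis of $\mathbb R^{d+1}$. We list the moves $v_i$, each with a penalty $\pi_i$:

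- loading: $v_1=b$, with $\pi_1=|Y-sb|^2$;
- transfer: $T_e\mathbf e_l$ for each $e$ and $l$ (only $l=0$ when $e=e_0$), with penalty $\sum|Y_q|^2$ over the labels that are not ends of $e$;
- unloading: $-\mathbf e_l$ placed at $q_+$, for each $l$, with penalty $\sum_{q\ne q_+}|Y_q|^2$;
- plus or minus any coordinate vector of $\mathbb R^n$, with penalty $|Y|^2$.

All moves have length at most $4$. Put $Q_1=\pi_1-\rho s^2$, and $Q_i=\pi_i$ otherwise. The last family of moves gives (H4) for all sufficiently small rational $\rho>0$. Along a path write $\pi=\sum u_i\pi_i(Y)$. Every constant below is computable from the machine.

*Step 2. Accepting machines.* Suppose the machine accepts. Load from $0$ to $b$, transfer $2^j(1,c^j)$ along each edge $e_j$ of the run, and unload. This closed path through $0$ has $\pi=0$ and cost $-\rho/3$.

The rescaled path $\lambda Y(t/\lambda)$, followed by the control $\bar u$, reaches $(0,-\rho\lambda^3/3)$ for every small $\lambda>0$. It stays within $O(\lambda)$ of the zero arc. So (b), (c), and (d) all fail.

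Next suppose (b) holds. A path from $0$ to $Y(1)$ can be closed by a segment of cost at most $\sqrt n|Y(1)|^3$. Hence $z(1)\ge-\sqrt n|Y(1)|^3$, which gives (c) and (d). It remains to choose $\rho$ so that (a) implies (b). Assume (a) from now on.

*Step 3. The cost of returning to zero.* Let $\psi(Y)$ be the infimum of $\int\pi\,dt$ over paths from $Y$ to $0$. It is positively homogeneous of degree three. The last family of moves and the definition of $\psi$ give, respectively,

$$|\psi(Y)-\psi(\tilde Y)|\le\sqrt n\max(|Y|,|\tilde Y|)^2|Y-\tilde Y|,\qquad\frac d{dt}\psi(Y)\ge-\pi. \tag{11}$$

We show that $\psi(b)\ge\delta^3/4$ for a small computable $\delta>0$. Otherwise take a path from $b$ to $0$ with $\int\pi<\delta^3/4$. Call a move *legal* at a given time if its penalty is at most $\delta^2$. The illegal moves contribute a term $\omega$ to $Y'$ with $\int|\omega|\le\delta$. The path is therefore a $\delta$-flow on any interval where $|Y_q|>\delta$ for a fixed $q\ne q_0,q_+$.

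Let $t_1$ be the first time at which $|Y_{q_0}|\le\delta$. Before $t_1$, only loading and transfer along $e_0$ can be legal, and neither decreases $\sigma$. Let $t_0$ be the last time up to $t_1$ at which loading is legal. For small $\delta$, we have $|Y(t_0)-ab|\le\delta$ with $a=s(t_0)\ge\frac12$. Also, the path is a $\delta$-flow on $[t_0,t_1]$.

Apply Lemma 1 successively, letting $t_{j+1}$ be the first time after $t_j$ at which $|Y_{q_j}|\le\delta$. Put

$$X^j=Y_{q_j}(t_j),\qquad U^j=2^{-j}\big(X^j-X^j_0\,(0,c^j)\big).$$

Since $|c^j|\le j$, each application gives $|U^{j+1}-U^j|\le K(j+2)2^{-j-1}\delta$. Hence $|U^j-a\mathbf e_0|\le C\delta$, with $C$ independent of $j$.

For small $\delta$, it follows that $X^j$ agrees with $c^j$ and that $X_0^j\ge2^{j-2}>K\delta$. The run never reaches $q_+$ or returns to $q_0$, so the lemma applies at every step. Then $|X^j|\to\infty$, which is impossible on a compact path.

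*Step 4. A potential.* Put $\varepsilon=\delta^3/8$. Let $Z$ collect the coordinates of $Y$ other than $s$ and $s_1$, and define

$$\chi=\sigma^++\Lambda(\sigma^-+s_1^++|Z|),\qquad\Phi=\min(\psi,\varepsilon\chi^3),$$

where $\Lambda$ is an integer with $\varepsilon(\Lambda/20)^3\ge\sqrt n$. The function $\chi$ is convex and positively homogeneous. We claim that, for constants $\beta,C>0$,

$$\frac d{dt}\Phi(Y)\ge\beta u_1(s^+)^2-C\pi \tag{12}$$

almost everywhere along every path. Almost everywhere, the derivative of $\Phi(Y)$ equals that of any branch attaining the minimum, so there are two cases.

First suppose $\psi\le\varepsilon\chi^3$. We have $\chi(b)=1$ and $\psi(b)\ge2\varepsilon$. By (11) and homogeneity, $\psi>\varepsilon\chi^3$ on a cone $\{|Y-sb|<\kappa s\}$ with computable $\kappa>0$. Thus $\pi_1\ge\kappa^2(s^+)^2$ in the present case, and (12) follows from (11).

Now suppose $\varepsilon\chi^3<\psi$. Since $\psi\le\sqrt n|Y|^3$, we have $\sigma^-+s_1^++|Z|\le|Y|/20$. The identity $s_1=2(\sigma-s)$ gives

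$$|Y|\le|s|+|s_1|+|Z|\le3s+4(\sigma^-+s_1^++|Z|),$$

and therefore $s\ge|Y|/4$. For any $\zeta\in\partial\chi(Y)$, the derivative of $\varepsilon\chi(Y)^3$ is almost everywhere $\sum u_i\theta_i$, where $\theta_i=3\varepsilon\chi^2\langle\zeta,v_i\rangle$ and $|\theta_i|\le Cs^2$. We estimate each move.

- Transfer along $e_0$ fixes $\sigma$ and $Z$ and increases $s_1$. So $\theta_i\ge0$.
- For loading with $\sigma>s/2$, we have $\langle\zeta,b\rangle=1$ and $\chi\ge s/2$. So $\theta_1\ge\frac34\varepsilon s^2$.
- For loading with $\sigma\le s/2$, we have $\pi_1\ge s_1^2\ge s^2$. So $\theta_1\ge s^2-(C+1)\pi_1$.
- Every other move has $\pi_i\ge s^2$. So $\theta_i\ge-C\pi_i$.

This proves (12). Integrate it over a closed path $Y(t)$, and also over the closed path $-Y(-t)$. Adding the results gives $\beta\int u_1s^2\le2C\int\pi$. Thus (10) holds whenever $\rho\le\beta/(2C)$. Theorem 1(c) gives the last assertion. $\square$

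**Remark.** One may restrict (10) to paths with $\int(u-\bar u)\,dt=0$ without affecting the theorem. The path in Step 2 ends at $Y=0$, where this integral can be cancelled at no cost because $\bar u$ is interior to $\Delta$.

## 8. Application to Optimality Tests

We finish by stating what Theorem 2 rules out, already for one fixed reachable set.

**Theorem 5.** *There is a problem $(P_Q)$ satisfying* (H1)–(H3) *whose family $\Omega_k$ has the following properties.*

(a) *No decidable property of $k$ is implied by* (SC) *and implies* (NC). *In particular,* (NC), (SC), *and the weak local, strong local, and global optimality of $\bar u$ are all undecidable.*

(b) *No globally subanalytic condition on $k$ is implied by* (SC) *and implies* (NC).

(c) *Any sufficient condition for optimality whose instances can be listed by an algorithm fails to recognize infinitely many $k$ for which $\bar u$ is optimal.*

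(d) *With the notation of Section 5, no algorithm computes, for every $k$, the value*

$$\inf\{\Pi_k(u):u\ge0,\ \gamma(1)=1\}$$

*with error less than the fixed number $\rho$.*

**Proof.** Apply the construction in Theorem 2 to recursively inseparable r.e. sets $\mathcal A$ and $\mathcal B$. A property as in (a) would separate them.

Both sets are infinite, since a finite set is decidable. A finite union of points and intervals containing $\mathcal B$ must therefore meet $\mathcal A$, which proves (b).

The optimal parameters form the complement of $\mathcal A$. Since $\mathcal A$ is r.e. and undecidable, no r.e. subset of its complement omits only finitely many of them. This is (c).

By (2) and (4), the value in (d) is zero for $k\in\mathcal A$ and at least $C_*^{-2}=2\rho$ otherwise. The proposed approximation would decide $\mathcal A$. $\square$

These are worst-case results. In $(P_Q)$ the constraints $u\ge0$ are active with zero multipliers, and in $(P_S)$ the extremal is singular. Under (H1)–(H3), Step 5 of Theorem 2 does give a procedure that halts whenever (SC) holds or (NC) fails. By Theorem 5(a), its running time has no computable bound.
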